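# The stochastic complexity of spin models: Why are complete models the simplest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beretta, Battistin, de Mulatier, Mastromatteo and Marsili found that the stochastic complexity of a spin model is determined by the loops that its interactions form, and that models containing every interaction on a few spins are the least complex for their number of parameters. We give short proofs of both statements for any number of spins. The classification by loops needs no cluster expansion. For the second statement, one triangular change of variables gives a lower bound on the complexity of every model, identifies the models that attain it, and evaluates their complexity. This replaces a computer enumeration, limited to four spins, together with a separate determinant calculation.

---

In Minimum Description Length, two models with the same number of parameters can carry different penalties. For large samples the difference is measured by the logarithm of their volumes in the Fisher metric [1, 2]. Beretta *et al.* [3] studied this quantity for binary variables with interactions of any order. They state no numbered theorem, and we take their main result to consist of two findings. First, gauge transformations divide the models into classes of equal complexity, and each class is characterized by its loops. Second, the models that are complete on a subset of the spins, together with their gauge transforms, are the simplest of their size.

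In Ref. [3] the invariance of the complexity is explained by a relabelling of the data, and the loops are obtained from a cluster expansion of the partition function. That the loops determine the class is asserted without proof. De Clercq, Moody and de Mulatier [4] extend the theory to $q$-state spins and describe the loops as the kernel of a linear map. We use their description, which is also the standard link between spin models and linear codes [5].

The second finding is the difficult one. Ref. [3] evaluates the complexity of complete models exactly. It then compares them with the others by sorting the 32768 models on four spins into 46 classes and integrating numerically. Their minimality was later used as the starting point for inference with "minimally complex models" [6], but we know of no earlier proof for an arbitrary number of spins.

The closest argument to ours is due to Dowty [7], who bounds the volume of a logistic regression model from below by projecting it onto a cube. Mathis [8] bounds the volume of a finite exponential family from below in terms of the Euclidean volume and diameter of its polytope. Here we group the configurations along a chain of faces of that polytope, and the resulting bound is sharp.

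### Spin models and their complexity

Let $\mathbf s\in\{\pm1\}^n$. An *operator* is the product of a subset of the spins. Under multiplication, the $2^n$ operators form an $n$-dimensional vector space $\Omega$ over $\mathbb F_2$. Each operator other than $1$ sums to zero over the configurations, so distinct operators are orthogonal as real functions.

A *model* is a list $\mathcal M=(\phi^1,\dots,\phi^m)$ of distinct nonconstant operators. It gives $\mathbf s$ a probability proportional to its term in

$$
Z_{\mathcal M}(\mathbf g)=\sum_{\mathbf s}\exp\sum_{\mu=1}^m g^\mu\phi^\mu(\mathbf s). \tag{1}
$$

The Fisher matrix $\mathbb J(\mathbf g)$ is the Hessian of $\log Z_{\mathcal M}$, that is, the covariance matrix of the $\phi^\mu$. The *stochastic complexity* is

$$
c_{\mathcal M}=\log\int_{\mathbb R^m} d\mathbf g\,\sqrt{\det\mathbb J(\mathbf g)}. \tag{2}
$$

### Gauge transformations, loops and the main theorem

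A *gauge transformation* is a substitution $s_i\to\sigma_i(\mathbf s)$, where $\sigma_1,\dots,\sigma_n$ is a basis of $\Omega$. Equivalently, it is a linear automorphism of $\Omega$. The map $\mathbf s\mapsto\boldsymbol\sigma(\mathbf s)$ permutes the configurations, because each $s_i$ is a product of some of the $\sigma_j$.

For $\ell\subseteq\{1,\dots,m\}$ put $\phi_\ell=\prod_{\mu\in\ell}\phi^\mu$, and call $\ell$ a *loop* if $\phi_\ell=1$. The *rank* $n_{\mathcal M}$ is the dimension of the span of $\mathcal M$ in $\Omega$. The model is *sub-complete* if it contains every nonconstant operator of this span, that is, if $m=2^{n_{\mathcal M}}-1$. In a suitable gauge it is then the complete model on $n_{\mathcal M}$ of the spins.

**Theorem.**

**(A)** *For two models $\mathcal M,\mathcal M'$ with $m$ operators on $n$ spins, the following are equivalent:*

1. *some gauge transformation sends $\phi^\mu$ to $\phi'^\mu$ for every $\mu$;*
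2. *$Z_{\mathcal M}=Z_{\mathcal M'}$;*
3. *the two models have the same loops.*

*Such models have the same rank and the same complexity. The loops form a group under symmetric difference, with $2^\lambda$ elements, where $\lambda=m-n_{\mathcal M}$.*

**(B)** *Every model with $m$ operators satisfies*

$$
c_{\mathcal M}\ \ge\ c_*(m):=\frac{m+1}{2}\log\pi-\log\Gamma\!\left(\frac{m+1}{2}\right), \tag{3}
$$

*with equality if and only if it is sub-complete.*

If models are regarded as unordered sets, part (A) holds up to a renumbering of the operators.

## Classes of equivalent models

### Loops determine the class

The subsets of $\{1,\dots,m\}$ form an $m$-dimensional space over $\mathbb F_2$ under symmetric difference. The map $\ell\mapsto\phi_\ell$ is linear, its kernel is the set of loops, and its image is the span of $\mathcal M$. Hence the loops form a subspace of dimension $m-n_{\mathcal M}$.

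$1\Rightarrow2$. The substitution $\mathbf s\to\boldsymbol\sigma(\mathbf s)$ reorders the sum (1).

$2\Rightarrow3$. The loops can be read from the partition function, since

$$
\Big(\prod_{\mu\in\ell}\frac{\partial}{\partial g^\mu}\Big)Z_{\mathcal M}\Big|_{\mathbf g=0}
=\sum_{\mathbf s}\phi_\ell(\mathbf s)
=\begin{cases}2^n&\text{if $\ell$ is a loop,}\\ 0&\text{otherwise.}\end{cases} \tag{4}
$$

$3\Rightarrow1$. The maps $\ell\mapsto\phi_\ell$ and $\ell\mapsto\phi'_\ell$ have the same kernel, so $\phi_\ell\mapsto\phi'_\ell$ is a well-defined isomorphism between the two spans. Completing bases extends it to an automorphism of $\Omega$.

The ranks agree by condition 1 and the complexities by condition 2. This proves (A). ∎

### Consequences

The other structural facts of Ref. [3] follow directly. Gauge transformations correspond to ordered bases of $\Omega$, so there are $\prod_{i=0}^{n-1}(2^n-2^i)$ of them. They permute $\Omega\setminus\{1\}$, so taking complements sends classes to classes. Since $\partial^2Z_{\mathcal M}/\partial(g^\mu)^2=Z_{\mathcal M}$ for each $\mu$, the initial values (4) also give back the cluster expansion:

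$$
Z_{\mathcal M}=2^n\sum_{\text{loops }\ell}\ \prod_{\mu\in\ell}\sinh g^\mu\prod_{\mu\notin\ell}\cosh g^\mu .
$$

## Which models are the simplest?

To prove (B) we divide the configurations into $m+1$ groups whose total weights can serve as coordinates. Merging the configurations within each group can only lower the Fisher information, and the integral that remains factorizes. The first and third steps below use classical tools: the multinomial–Poisson transformation [9] and the monotonicity of Fisher information [10]. We derive what we need of each.

### Releasing the normalisation

Put $d=m+1$, $\ x(\mathbf s)=(1,\phi^1(\mathbf s),\dots,\phi^m(\mathbf s))$ and $\theta=(g^0,\mathbf g)$. Define

$$
F=\sum_{\mathbf s}e^{\theta\cdot x}=e^{g^0}Z_{\mathcal M},
\qquad
H=\sum_{\mathbf s}e^{\theta\cdot x}\,xx^{\mathsf T}.
$$

The matrix $H/F$ contains the second moments of $x$. Its first entry is $1$, and the Schur complement of that entry is the covariance $\mathbb J$. Thus $\det H=F^d\det\mathbb J$. At fixed $\mathbf g$ we have $dg^0=dF/F$, so integrating over $g^0$ gives

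$$
\int_{\mathbb R^d}d\theta\;e^{-F}\sqrt{\det H}=\Gamma(d/2)\,e^{c_{\mathcal M}}. \tag{5}
$$

The left side may be computed in any basis of $\mathbb R^d$, because the change $x\to Ax$, $\theta\to A^{-\mathsf T}\theta$ preserves both $F$ and $\sqrt{\det H}\,d\theta$.

### A chain of faces

The vectors $x(\mathbf s)$ span $\mathbb R^d$, by orthogonality, and all have first entry $1$. They therefore generate a pointed polyhedral cone $K_d$ of dimension $d$. Choose a facet of this cone, then a facet of that facet, and so on:

$$
K_d\supset K_{d-1}\supset\dots\supset K_0=\{0\}.
$$

The groups $B_i=\{\mathbf s: x(\mathbf s)\in K_i\setminus K_{i-1}\}$, for $i=1,\dots,d$, partition the configurations. None is empty, since a face is generated by the $x(\mathbf s)$ that it contains.

Take as the $i$th basis vector any $x(\mathbf s)$ with $\mathbf s\in B_i$. The set $K_i\setminus K_{i-1}$ lies strictly on one side of the hyperplane $\operatorname{span}K_{i-1}$ in $\operatorname{span}K_i$. So these vectors do form a basis, and in it

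$$
x_i(\mathbf s)>0,\qquad x_{i+1}(\mathbf s)=\dots=x_d(\mathbf s)=0\qquad\text{for }\mathbf s\in B_i .
$$

Consequently the weight

$$
F_i=\sum_{\mathbf s\in B_i}e^{\theta\cdot x}
$$

depends only on $\theta_1,\dots,\theta_i$. As a function of $\theta_i$ it increases from $0$ to $\infty$, with positive derivative. Solving for $\theta_1,\theta_2,\dots$ in turn shows that $\theta\mapsto(F_1,\dots,F_d)$ is a diffeomorphism from $\mathbb R^d$ onto $(0,\infty)^d$.

### Sub-complete models attain the bound

Let $\bar x^{(i)}=\nabla F_i/F_i$ be the weighted mean of $x$ in $B_i$. Splitting each second moment into its mean and variance parts gives

$$
H=\sum_{i}\frac{\nabla F_i\,\nabla F_i^{\mathsf T}}{F_i}
+\sum_i\sum_{\mathbf s\in B_i}e^{\theta\cdot x}\,(x-\bar x^{(i)})(x-\bar x^{(i)})^{\mathsf T}. \tag{6}
$$

The first term is positive definite, with determinant $\det(\partial F_i/\partial\theta_j)^2/\prod_iF_i$. The second is positive semidefinite, so adding it increases the determinant, strictly unless it vanishes. Since $F=\sum_iF_i$, Eq. (5) yields

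$$
\Gamma(d/2)\,e^{c_{\mathcal M}}\ \ge\ \prod_{i=1}^d\int_0^\infty\frac{e^{-F_i}}{\sqrt{F_i}}\,dF_i=\pi^{d/2}.
$$

This is Eq. (3).

By Eq. (6), equality holds exactly when $x$ is constant on each group, that is, when $x$ takes only $m+1$ values. Now $x$ takes exactly $2^{n_{\mathcal M}}$ values, as one sees in a gauge where $s_1,\dots,s_{n_{\mathcal M}}$ belong to $\mathcal M$ and span it. Equality therefore means $m=2^{n_{\mathcal M}}-1$. This proves (B). ∎

### Summary

The theorem contains the exact complexities found in the main text of Ref. [3]. For the complete model on $r$ spins, the equality case gives

$$
c=2^{r-1}\log\pi-\log\Gamma(2^{r-1}). \tag{7}
$$

Complexities add over models on disjoint sets of spins, because $\mathbb J$ is then block diagonal. By (A) and the cases $r=1,2$ of Eq. (7), a model with no nonempty loop has complexity $m\log\pi$. A model whose only nonempty loop has length three has complexity $(m-1)\log\pi$.

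Part (A) is elementary, and its relabelling step is the argument already given in Ref. [3]. The gain there is modest: Eq. (4) takes the place of the expansion, and the cycle of implications includes the converse. The main simplification is in (B). Its proof uses no list of classes, no explicit Fisher determinant, no integral over a simplex and no numerical integration.

## Conclusion

Every model with $m$ parameters can be coarse-grained onto the family of all positive distributions on $m+1$ outcomes. Sub-complete models are the simplest because they alone lose no Fisher information in the process.

A variant of the argument answers quantitatively the question in the title of Ref. [3]: the fully connected pairwise model exceeds $c_*(m)$ by at least $\frac14m\log m-O(m)$ (Appendix, sec. SI-1).

When $m+1$ is not a power of two, the bound (3) is strict and we do not identify the minimizers. Nor do we prove the conjecture of Ref. [3] on overlapping loops, or its numerical observations on loop length. Two other trends reported there cannot be added to the theorem. Lower rank does not always mean lower complexity, and $m\log\pi$ is not an upper bound in general (Appendix, sec. SI-2).

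---

## Supporting Information Appendix

The proof of the theorem does not use this appendix.

### SI-1. Fully connected pairwise models

Let $\mathcal M$ consist of all $s_i$ and all $s_is_j$, so that $m=n(n+1)/2$. We show that

$$
c_{\mathcal M}-c_*(m)\ \ge\ \sum_{k=1}^n\log\!\left[\pi^{k/2-1}\,\Gamma(k/2)\right]=\tfrac14m\log m+O(m). \tag{8}
$$

Put $b_i=(1-s_i)/2$. After a change of basis in Eq. (5), the entries of $x$ are $1$ and the products $b_ib_k$ with $i\le k$. Call their parameters $\theta^{(0)}$ and $\theta^{(k)}=(\theta_{1k},\dots,\theta_{kk})$. Write $F=G_0+\dots+G_n$, where $G_0=e^{\theta^{(0)}}$ and $G_k$ collects the configurations whose last nonzero bit is $b_k$:

$$
G_k=e^{\theta_{kk}}\sum_{b\in\{0,1\}^{k-1}}w(b)\,e^{\sum_{i<k}\theta_{ik}b_i}.
$$

Here $w(b)>0$ depends only on $\theta^{(0)},\dots,\theta^{(k-1)}$.

Let $D_k$ be the Hessian of $G_k$ in $\theta^{(k)}$, which is positive definite. Let $H_k$ be the Hessian of $G_0+\dots+G_k$ in $\theta^{(0)},\dots,\theta^{(k)}$. The last diagonal block of $H_k$ is $D_k$. Its Schur complement is $H_{k-1}$ plus a positive semidefinite matrix, namely the Schur complement of $D_k$ in the full Hessian of $G_k$. By induction, $\det H\ge\prod_{k=0}^n\det D_k$.

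Fix $k\ge1$ and the earlier blocks of parameters. Let $\eta$ and $\Sigma$ be the mean and covariance of $(b_1,\dots,b_{k-1})$ under the normalised weights of $G_k$. In a minimal exponential family on a finite set, the map from natural parameters to means is a diffeomorphism onto the interior of the convex hull of the sufficient statistics, and its Jacobian matrix is the covariance [11, Sec. 3]. Integrating over $\theta_{kk}$ as in Eq. (5), and then passing to the means, gives

$$
\int d\theta^{(k)}\,e^{-G_k}\sqrt{\det D_k}
=\Gamma(k/2)\int_{(0,1)^{k-1}}\frac{d\eta}{\sqrt{\det\Sigma}}
\ \ge\ \Gamma(k/2)\,\pi^{k-1}.
$$

The last step is Hadamard's inequality $\det\Sigma\le\prod_i\eta_i(1-\eta_i)$. For $k=1$ the integral over $\eta$ is read as $1$.

Now integrate over $\theta^{(n)},\dots,\theta^{(1)}$ in this order, and finally over $\theta^{(0)}$, which contributes $\sqrt\pi$. Dividing by $\pi^{d/2}=\sqrt\pi\prod_{k=1}^n\pi^{k/2}$ gives the inequality in (8). The asymptotic form follows from Stirling's formula. ∎

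### SI-2. Two trends that fail for large systems

#### SI-2.1. Lower rank need not mean lower complexity

On 20 spins, let $\mathcal M$ consist of complete models on disjoint sets of 5, 5 and 4 spins. Let $\mathcal M'$ consist of a complete model on 6 spins and a field on each of the other 14. Both have 77 operators, and their ranks are 14 and 20. Yet Eq. (7) and additivity give

$$
e^{c_{\mathcal M}-c_{\mathcal M'}}=\frac{31!}{(15!)^2\;7!\;\pi^6}>900 .
$$

#### SI-2.2. The complexity can exceed $m\log\pi$

The example is built from logistic regressions, whose volumes are studied in Refs. [7, 12]. Take the complete model on $q$ input spins. Add $a$ output spins, each with a field and a pairwise coupling to every input. Then $m=2^q-1+a(q+1)$.

Encode the inputs as $y\in\{0,1\}^q$ and put $f_y=(1,y)$. The complete part can absorb any positive function of $y$, so the model consists of the distributions

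$$
p(y)\prod_{i=1}^a\frac{e^{s_i\,\theta_i\cdot f_y}}{2\cosh(\theta_i\cdot f_y)},
$$

where $p$ is any positive distribution and $\theta_i\in\mathbb R^{q+1}$. Given $y$, the scores of the outputs are centred and independent, so the Fisher matrix is block diagonal in these coordinates. The Fisher volume does not depend on the coordinates. Writing $dV(p)$ for the volume element of the input model, we obtain

$$
e^{c_{\mathcal M}}=\int dV(p)\,v(p)^a,\qquad
v(p)=\int d\theta\,\Big[\det\sum_yp(y)\operatorname{sech}^2(\theta\cdot f_y)\,f_yf_y^{\mathsf T}\Big]^{1/2}.
$$

It suffices to find a constant $v_0>\pi^{q+1}$ such that $v(p)\ge v_0$ on a nonempty open set of $p$. Then $c_{\mathcal M}-m\log\pi\to\infty$ as $a\to\infty$.

**A bound from hyperplanes.** Suppose that $Y\subseteq\{0,1\}^q$ has $N$ points, and that its subsets span $L\ge2$ distinct affine hyperplanes. We claim that

$$
v(p)\ge\tfrac12L\,(2N)^{-(q+1)/2}\quad\text{whenever } p(y)>\tfrac1{2N}\text{ for all }y\in Y. \tag{9}
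$$

Discard the terms with $y\notin Y$, and replace $p(y)$ by $1/2N$ in the others. After extracting the factor $(2N)^{-(q+1)/2}$, we must show that the remaining integral is at least $L/2$.

For each of the hyperplanes $P$, choose points $y_1,\dots,y_q\in Y$ that span it, and set

$$
R_P=\{\theta:\ |\theta\cdot f_{y_i}|\le1\text{ for all }i,\quad |\theta\cdot f_y|>1\text{ for all }y\in Y\setminus P\}.
$$

These regions are disjoint, because any other hyperplane misses one of the $y_i$. Complete the $u_i=\theta\cdot f_{y_i}$ to linear coordinates $(u,t)$. The slope $\beta_y=\partial_t(\theta\cdot f_y)$ is nonzero for every $y$ in the nonempty set $Y\setminus P$.

Fix $u\in[-1,1]^q$. Let $t_0$ be the largest $t$ at which $|\theta\cdot f_y|\le1$ for some $y\in Y\setminus P$, and fix such a $y$. For $t>t_0$ the point $(u,t)$ lies in $R_P$, and $|\theta\cdot f_y|$ increases from $1$ to $\infty$. Keeping only the terms of $y_1,\dots,y_q,y$ shows that the integrand in these coordinates is at least

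$$
|\beta_y|\operatorname{sech}(\theta\cdot f_y)\prod_i\operatorname{sech}u_i .
$$

Hence $R_P$ contributes at least $\big(\int_{-1}^1\operatorname{sech}\big)^q\int_1^\infty\operatorname{sech}>\frac12$. This proves (9).

**A set with many hyperplanes.** Let $k\ge2$ and $q=12k+1$. Write $y=(z,z',w)$, with blocks of lengths $k+1$, $k$ and $10k$, and let $e_j$ denote unit vectors. The affine function

$$
h(z,z')=\sum_iz_i-k\sum_jz'_j-1
$$

takes distinct values on some set $W$ of $k^2$ binary pairs $(z,z')$: let each of the two sums range over $0,\dots,k-1$.

Let $Y$ consist of the $2k+1$ base points $(e_i,0,0)$ and $(\mathbf 1,e_j,0)$, on which $h$ vanishes, together with all points $(\omega,e_j)$ with $\omega\in W$ and $j\le10k$. Then $N\le13k^3$.

For any $\omega_1,\dots,\omega_{10k}\in W$, the base points and the points $(\omega_j,e_j)$ are $q$ linearly independent vectors. Their affine span is the hyperplane

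$$
h(z,z')=\sum_jh(\omega_j)\,w_j .
$$

Different choices give different hyperplanes, so $L\ge k^{20k}$. On the other hand, $(2\pi^2N)^{(q+1)/2}\le k^{18k}e^{O(k)}$. For large $k$ the bound (9) therefore exceeds $\pi^{q+1}$. ∎
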